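# Spurious Pontryagin extremals in polyconvex image registration: the threshold p = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pontryagin's conditions for the planar registration problem with regularizer $c_1\sum|v_{ij}|^p+c_2(\det(E-v)-1)^2$, $p\ge4$, and a convex gradient restriction. Let $p>4$. For every smoothly bounded domain, all positive weights and every restriction set with the origin in its interior, we construct continuously differentiable images for which the conditions have uncountably many non-optimal solutions. Their gradients are as small as we please and are discontinuous at every point of a disc. The template used does not vanish on the boundary. For $p=4$, the solutions with small gradient and inactive restriction form a relatively compact set in $W^{1,q}$, $q<\infty$, for all admissible images. If in addition $c_2<2c_1$, so do all solutions. The method also yields nowhere $C^1$ Lipschitz critical points for a strongly polyconvex quartic polynomial.

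## 1. Introduction.

We ask how much Pontryagin's principle says about a deformation in the image registration problem

$$\mathcal F(x)=\int_\Omega\big(I_1(s-x(s))-I_0(s)\big)^2ds+\mu\int_\Omega\Big(c_1\|Jx\|^p+c_2\big(\det(E-Jx)-1\big)^2\Big)ds\longrightarrow\inf!\tag{1.1}$$

$$x\in W_0^{1,p}(\Omega,\mathbb R^2),\qquad Jx(s)\in K\ \text{ for almost all } s\in\Omega.\tag{1.2}$$

Here $\|v\|^p=\sum_{i,j}|v_{ij}|^p$ and $p\ge4$. This is the model problem of [Wagner 13], Section 5, where a maximum condition is formulated in terms of a convex representative of the polyconvex integrand. The convex set $K$ is meant to keep the strains small. One may therefore hope that, for small $K$, the solutions of the optimality system cannot oscillate, and that their uniform limits solve the system again.

For solutions with inactive restriction, this is true if $p=4$ (Theorem 2.5.). It is false for every $p>4$, whatever the weights and however small $K$ is (Theorem 2.4.). Heuristically, two shears of size $\eta$ change the determinant by $\eta^2$. In a dilated material this costs an energy of order $\eta^4$, while the shears themselves cost $\eta^p$. For $p>4$, the nonconvex term prevails on small scales.

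Nowhere $C^1$ Lipschitz critical points were obtained in [Müller/Šverák 03] for strongly quasiconvex integrands and in [Székelyhidi 04] for strongly polyconvex ones. Extensions are found in [Mazowiecka/Schikorra 24], [Guo/Kim/Yan 26] and [Liao/Yan 26]. In the polyconvex examples of this line of work, the integrand is fitted to a $T_N$-configuration of matrices chosen beforehand. For integrands given in advance, the published results known to me go in the direction of rigidity. See [Tione 22] and [Guerra/Tione 24] for functions of the determinant, and [Guerra/Tione 26] for conformally invariant energies and a survey.

In (1.1) the integrand is prescribed, and the configurations must be found arbitrarily close to the identity. Our main step is to find them by solving a steering problem explicitly. The passage from configurations to solutions uses known ideas: the differential inclusion and the laminates of [Müller/Šverák 03], the Baire-one argument of [Kirchheim 03], and subsolutions with a stress defect as in [De Lellis/Székelyhidi 09]. We adapt them to the presence of a data term.

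Section 2 states the optimality system and the main theorems. Section 3 constructs the laminates, and Section 4 turns them into solutions. The main theorems are proved in Section 5. Section 6 treats two further integrands.

**Notations.** $E$ is the unit matrix and $Jx$ the Jacobi matrix. The Euclidean product and norm of vectors or matrices are written $A\cdot B$ and $|A|$. The operators $\operatorname{div}$ and $\operatorname{curl}=\nabla^\perp$ act row by row. By $\operatorname{osc}_B$ we mean the diameter of the essential range on $B$.

We use two standard facts. First, the determinant of a gradient is weak\*-continuous in $W^{1,\infty}$. Second, on a bounded Lipschitz domain and for $1<q<\infty$, the divergence has a bounded linear right inverse from the $L^q$-functions with mean zero into $W^{1,q}_0$ ([Bogovskiĭ 79]).

## 2. The registration problem and its extremals.

### a) Basic assumptions.

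**Assumptions 2.1.** $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $4\le p<\infty$ and $\mu,c_1,c_2>0$. The set $K\subset\mathbb R^{2\times2}$ is a convex body with $0\in\operatorname{int}K$. The reference image $I_0$ belongs to $L^\infty(\Omega)$, and the template $I_1\in C^1(\mathbb R^2)$ has compact support.

In [Wagner 13], the template vanishes outside $\Omega$. We do not require this. The integrand has the convex representative

$$g(s,\xi,v,\omega)=\big(I_1(s-\xi)-I_0(s)\big)^2+\mu c_1\|v\|^p+\mu c_2(\omega-v_{11}-v_{22})^2 .$$

**Definition 2.2. (Extremal)** A function $x$ satisfying (1.2) is an *extremal* if there are multipliers $y^{(1)}\in L^{p/(p-1)}(\Omega,\mathbb R^{2\times2})$ and $y^{(2)}\in L^{p/(p-2)}(\Omega)$ such that

$$g(s,x,v,\omega)-g(s,x,Jx,\det Jx)-\big(y^{(1)}+y^{(2)}\operatorname{cof}Jx\big)\cdot(v-Jx)+y^{(2)}(\omega-\det Jx)\ge0\tag{MP}$$

for almost all $s$, all $v\in K$ and all $\omega\in\mathbb R$, and

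$$\int_\Omega\Big(g_\xi(s,x,Jx,\det Jx)\cdot\varphi+y^{(1)}\cdot J\varphi\Big)ds=0\qquad\forall\varphi\in W^{1,p}_0(\Omega,\mathbb R^2).\tag{K}$$

These are conditions (4.3) and (4.2) of [Wagner 13] with $\lambda_0=1$. We use them in this general form, since the specialization (5.5) there omits the factor $2(I_1-I_0)$. Their necessity for optimality is not used below.

### b) Reformulation for the deformation.

Put $\chi(s)=s-x(s)$ and

$$W(F)=c_1\|F-E\|^p+c_2(\det F-1)^2,\qquad b(s,\xi)=\tfrac2\mu\big(I_1(\xi)-I_0(s)\big)\nabla I_1(\xi).\tag{2.1}$$

**Lemma 2.3.** 1) If $x$ is an extremal, then for every feasible $\tilde x$, with deformation $\tilde\chi$,

$$\int_\Omega\Big(DW(J\chi)\cdot J(\tilde\chi-\chi)+b(s,\chi)\cdot(\tilde\chi-\chi)\Big)ds\ge0.\tag{2.2}$$

If moreover $Jx\in\operatorname{int}K$ almost everywhere, then

$$\operatorname{div}DW(J\chi)=b(s,\chi)\quad\text{weakly in }\Omega.\tag{2.3}$$

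2) Every feasible $x$ satisfying (2.3) is an extremal with bounded multipliers.

**Proof.** The left-hand side of (MP) is convex and $C^1$ in $(v,\omega)$, and it vanishes at $(Jx,\det Jx)$. Hence (MP) is equivalent to

$$y^{(2)}=-g_\omega,\qquad\big(g_v+g_\omega\operatorname{cof}Jx-y^{(1)}\big)\cdot(v-Jx)\ge0\quad\forall v\in K.$$

Here $g_v+g_\omega\operatorname{cof}Jx=-\mu DW(J\chi)$ and $g_\xi=-\mu b(s,\chi)$. Together with (K), this gives 1). For 2), take $y^{(1)}=-\mu DW(J\chi)$ and $y^{(2)}=-g_\omega$. ∎

### c) The main theorems.

**Theorem 2.4. (Spurious extremals for $p>4$)** Let $\Omega$ have $C^\infty$-boundary, and let $p>4$. Let $\mu,c_1,c_2$ and $K$ be as in Assumptions 2.1., and let $\delta>0$. Then there exist

- images $I_0\in C^1(\overline\Omega,[0,1])$ and $I_1\in C^2_c(\mathbb R^2,[0,1])$,
- a disc $D\Subset\Omega$ and a number $\delta_0>0$,
- a feasible $\bar x\in C^\infty(\overline\Omega,\mathbb R^2)$,

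such that (1.1)–(1.2) has uncountably many extremals $x$ with the following properties.

1) $|Jx|\le\delta$ and $Jx\in\operatorname{int}K$ almost everywhere, and the multipliers are bounded.

2) $x=\bar x$ outside $D$, and $\operatorname{osc}_BJx\ge\delta_0$ for every disc $B\subset D$.

3) $\mathcal F(x)>\mathcal F(\bar x)$, so $x$ is not a global minimizer.

A sequence of these extremals converges uniformly to $\bar x$ and has no subsequence converging in $W^{1,1}$. The limit $\bar x$ is not an extremal.

For $\delta<1$, all these deformations are orientation-preserving bi-Lipschitz maps of $\Omega$ onto itself. Thus the phenomenon is unrelated to folding.

**Theorem 2.5. (Compactness for $p=4$)** Let Assumptions 2.1. hold with $p=4$, and let $1\le q<\infty$.

1) There is $\delta>0$, depending only on $\Omega$, such that the extremals with $|Jx|\le\delta$ and $Jx\in\operatorname{int}K$ almost everywhere form a relatively compact subset of $W^{1,q}$. Their uniform limits are extremals.

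2) If $c_2<2c_1$, then the set of all extremals is relatively compact in $W^{1,q}$.

## 3. Laminates near a dilatation.

### a) Steps and flexible sets.

In this section and the next, we consider integrands

$$W(F)=\Phi(F_{11})+\Phi(F_{22})+\Psi(F_{12})+\Psi(F_{21})+c_2(\det F-\omega_0)^2,\tag{3.1}$$

where $\Phi,\Psi\in C^1(\mathbb R)$ are strictly convex and superlinear. A *state* is a pair $z=(F,A)$ of $2\times2$ matrices. Its *defect* is $R=A-DW(F)$. Put

$$\mathcal G=\{(F,DW(F))\},\qquad\Lambda=\{(w\otimes n,B):\ n\ne0,\ Bn=0\}.$$

For $n\ne0$, the function $w\mapsto W(F+w\otimes n)$ is strictly convex and superlinear. Hence the equation

$$\big(DW(F+w\otimes n)-DW(F)\big)n=Rn\tag{3.2}$$

has exactly one solution $w$, which depends continuously on $z$. Define

$$Z_n(z)=\big(F+w\otimes n,\,DW(F+w\otimes n)\big)\in\mathcal G,\qquad\Theta^t_n(z)=Z_n(z)+t\big(z-Z_n(z)\big),\quad t>0.$$

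Then $z-Z_n(z)\in\Lambda$ and $Z_n\circ\Theta_n^t=Z_n$. Therefore $\Theta^t_n$ is a homeomorphism of $\mathbb R^8$ with inverse $\Theta_n^{1/t}$. We call $\Theta_n^{1+m}$, $m>0$, a *step*. With $X=w\otimes n$, it sends $(F,R)$ to

$$F'=F-mX,\qquad R'=(1+m)R+(1+m)DW(F)-mDW(F+X)-DW(F-mX).\tag{3.3}$$

A *laminate in $U$* is a probability measure obtained from a Dirac mass in $U$ by finitely many splittings. Each splitting replaces an atom by two atoms $z',z''$ with the same total mass and barycentre, where $z'-z''\in\Lambda$ and $[z',z'']\subset U$.

**Definition 3.1. (Flexible set)** A bounded open set $U\subset\mathbb R^8$ is *flexible* if there is $\delta_1>0$ with the following property. For all $z\in U$ and $\varepsilon>0$, there is a laminate $\nu$ in $U$ with barycentre $z$ such that $\int\operatorname{dist}(\cdot,\mathcal G)\,d\nu<\varepsilon$ and the $F$-components of two of its atoms are at least $\delta_1$ apart.

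**Proposition 3.2. (Existence of flexible sets)** Consider a sequence of integrands (3.1) and of positive numbers $d,\lambda,\eta$ with $\eta\to0$; the index is suppressed. Assume that there are constants $c>0$ and $\kappa\ne\pm1$ such that $2c_2d^2=c\lambda$ and, locally uniformly in $t$,

$$\Phi'(d+d\eta^2t)=\Phi'(d)+\lambda d\big(\eta^2t+\kappa\eta^4t^2+o(\eta^4)\big),\qquad\Psi'(d\eta t)=\lambda d\cdot o(\eta^3).\tag{3.4}$$

Then every sufficiently late member of the sequence has a flexible set $U$ with the following properties.

1) $|F-dE|\le Cd\eta$ for all $(F,A)\in U$, with $C$ independent of the member.

2) There are matrices $F_0$ and $R_0\neq0$ and a neighbourhood $N$ of $F_0$ such that $(F,DW(F)+tR_0)\in U$ for all $F\in N$ and $0<t\le1$.

### b) Proof of Proposition 3.2.

*Sketch of the proof.* Two successive limits reduce the steps to explicit moves (Steps 1–3). Seven such moves steer every state near a point $z_0$ arbitrarily close to $z_0$ (Step 4). This property survives the return to the true steps and yields $U$ (Steps 5 and 6).

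**• Step 1. Coordinates.** For a parameter $L>0$, write

$$F=d\begin{pmatrix}1+\eta^2a_1&\eta h_1\\ \eta h_2&1+\eta^2a_2\end{pmatrix},\qquad R=\lambda dL\begin{pmatrix}\eta^4\rho_1&\eta^3r_1\\ \eta^3r_2&\eta^4\rho_2\end{pmatrix}.$$

Put $P=c(a_1+a_2-h_1h_2+\eta^2a_1a_2)$. This is an affine function of $\det F$. By (3.4), with $\pi_0=2c_2(d^2-\omega_0)$,

$$\begin{aligned}DW(F)={}&\Phi'(d)E+\pi_0\operatorname{cof}F+\lambda d\eta^2\operatorname{diag}(a_1+P,\,a_2+P)\\&+\lambda d\begin{pmatrix}\eta^4(\kappa a_1^2+Pa_2+o(1))&\eta^3(-Ph_2+o(1))\\ \eta^3(-Ph_1+o(1))&\eta^4(\kappa a_2^2+Pa_1+o(1))\end{pmatrix},\end{aligned}\tag{3.5}$$

locally uniformly in $(a,h)$. The first line is affine along rank-one lines, so it cancels in (3.3). The whole setting is symmetric under the exchange of the indices 1 and 2.

**• Step 2. The limit $\eta\to0$ for fixed $L$.** Take $n=(\eta\theta,1)$ and $w=d(\eta\ell,\eta^2\ell')$. Adding $w\otimes n$ to $F$ changes $(a_1,a_2,h_1,h_2)$ by $(\theta\ell,\ell',\ell,\eta^2\theta\ell')$.

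Divide the two rows of (3.2) by $\lambda d\eta^3$ and $\lambda d\eta^2$, respectively, and use $\operatorname{cof}(w\otimes n)n=0$. The equations converge locally uniformly to the linear system

$$\theta^2\ell+(\theta-h_2)\dot P=Lr_1,\qquad\ell'+\dot P=0,\qquad\text{where }\dot P=c\big((\theta-h_2)\ell+\ell'\big).$$

Put

$$\gamma=\frac c{1+c}\in(0,1),\qquad\tau=\gamma(\theta-h_2),\qquad M=\theta^2+\frac{\tau^2}\gamma .$$

If $M>0$, the system has the unique solution $\ell=Lr_1/M$, $\dot P=-\ell'=\tau\ell$. By Brouwer's degree, the exact equations have a solution near this one. By uniqueness, it is the solution of (3.2).

Now insert (3.5) into (3.3). For a quadratic polynomial $Q$ with leading coefficient $Q_2$, one has

$$(1+m)Q(0)-mQ(1)-Q(-m)=-m(1+m)Q_2 .$$

Hence the step converges, locally uniformly on $\{M>0\}$, to

$$\begin{aligned}(a_1,a_2,h_1,h_2)'&=(a_1,a_2,h_1,h_2)-m\ell\,(\theta,-\tau,1,0),\\(r_1,r_2,\rho_1,\rho_2)'&=(1+m)\Big[(r_1,r_2,\rho_1,\rho_2)-\frac{m\ell^2}L\big(0,\,-\tau,\,\kappa\theta^2-\tau^2,\,\kappa\tau^2+\tau\theta\big)\Big].\end{aligned}\tag{3.6}$$

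**• Step 3. The limit $L\to\infty$.** Replace $a_i$ by $\alpha_i=a_i+c(a_1+a_2-h_1h_2)$. For fixed $h$, this is an affine change of coordinates with determinant $1+2c$.

Fix $\theta$ and $\beta>0$, and let $m=\beta/L$. With $\Delta=\beta r_1/M$, the map (3.6) converges locally uniformly on $\{M>0\}$ to the following *move of the first kind*:

$$\begin{aligned}h_1'&=h_1-\Delta,&\qquad\alpha_1'&=\alpha_1-(\theta+\tau)\Delta,\\r_2'&=r_2+\Delta r_1\frac\tau M,&\rho'&=\rho-\frac{\Delta r_1}M\big(\kappa\theta^2-\tau^2,\ \kappa\tau^2+\tau\theta\big).\end{aligned}\tag{3.7}$$

The coordinates $h_2,\alpha_2,r_1$ remain unchanged. At a given state, every pair $(\theta,\Delta)$ with $M>0$ and $\Delta r_1>0$ is available. *Moves of the second kind* arise by exchanging the indices.

Next take $\theta=L^2$ and $m=T-1$ with fixed $T>1$. Then $\ell=O(L^{-3})$ and $\tau=O(L^2)$. So (3.6) converges locally uniformly to the *expansion*, which multiplies $(r,\rho)$ by $T$ and fixes $(\alpha,h)$.

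**• Step 4. The steering problem.** For $0\le u\le\gamma$, put

$$e(u)=\frac{(\kappa-u^2,\ \kappa u^2+u)}{1+u^2/\gamma},\qquad G(u)=\frac{u(1-u/\gamma)}{1+u^2/\gamma}.$$

If $\tau=u\theta\neq0$ in (3.7), then $\rho'=\rho-\Delta r_1e(u)$ and $h_2\tau/M=G(u)$. For $h_2>0$ and $0<u<\gamma$, this is achieved by $\theta=h_2/(1-u/\gamma)$. For $h_2=0$, every $\theta\ne0$ gives $u=\gamma$ and $\tau/M=\gamma/((1+\gamma)\theta)$.

Let $\sharp$ exchange the two components of a vector. Write $e=e(u)$, $e_0=e(\gamma)$, $G=G(u)$ and

$$j=e^\sharp-e_0^\sharp+Ge_0 .$$

As $u\to0$, we have $j^\sharp\to e(0)-e(\gamma)$. The sum and the difference of the components of this limit are

$$(\kappa-1)\frac{\gamma(1-\gamma)}{1+\gamma}\qquad\text{and}\qquad(\kappa+1)\gamma .$$

Neither vanishes. We may therefore fix $u\in(0,\gamma)$ such that $j$ and $j^\sharp$ are linearly independent. Note that $0<G<1$. Define

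$$\rho^0=e_0+\frac{j^\sharp+Gj/2}{1-G^2/4},\qquad z_0:\quad\alpha=(0,0),\ \ h=(1,1),\ \ r=(1,0),\ \ \rho=\rho^0.$$

*Claim. Every state $z=(\alpha,h,r,\rho)$ near $z_0$ can be brought arbitrarily close to $z_0$ by six moves and one expansion.*

For the initial state, put $Y=h_2r_2+Gh_1r_1$, which is close to $G$. The vectors $j$ and $\rho^0-e_0$ are independent. Hence the equation

$$\frac{\rho-h_1r_1e}Y-e_0^\sharp=\sigma j+\sigma\sigma'G(\rho^0-e_0)\tag{3.8}$$

determines $\sigma$ and $\sigma\sigma'$ continuously. At $z_0$, its left-hand side is $(\rho^0-e_0-j^\sharp)/G$, so the solution is $\sigma=\sigma'=1/2$. Thus $\sigma,\sigma'\in(0,1)$ near $z_0$, and $T=1/(\sigma\sigma'GY)>1$.

Let $\varepsilon>0$ be small, and let $\theta_3,\theta_6$ be numbers to be chosen later. We perform the moves in the table. The letters $h_i,r_i$ denote current values, and terms of order $O(\varepsilon)$ are omitted in the last two columns.

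| No. | Kind | $\Delta$ | Choice of $\theta$ | Result | Subtracted from $\rho$ |
|---|---|---|---|---|---|
| 1 | first | $h_1$ | $\tau=u\theta$ | $h_1=0,\ h_2r_2=Y$ | $h_1r_1e$ (initial values) |
| 2 | second | $(1-\sigma)h_2$ | such that $r_1'=-\varepsilon$ | $h_2r_2=\sigma Y$ | $(1-\sigma)Ye_0^\sharp$ |
| 3 | first | $-1/\sigma'$ | $\theta_3$ | $h_1=1/\sigma'$ | $0$ |
| 4 | second | $h_2$ | $\tau=u\theta$ | $h_2=0,\ h_1r_1=\sigma GY$ | $\sigma Ye^\sharp$ |
| 5 | first | $(1-\sigma')h_1$ | such that $r_2'=-\varepsilon$ | $h_1=1,\ r_1=\sigma\sigma'GY$ | $(1-\sigma')\sigma GYe_0$ |
| 6 | second | $-1$ | $\theta_6$ | $h_2=1$ | $0$ |

All these moves are available:

- In moves 1, 2, 4 and 5, both $\Delta$ and the relevant $r_i$ are positive.
- In moves 3 and 6, $\Delta$ is negative and the relevant $r_i$ equals $-\varepsilon$. There $M>0$ for every $\theta$, because $h_2>0$ in move 3 and $h_1>0$ in move 6.
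- Moves 2 and 5 take place at $h_1=0$ and $h_2=0$, respectively. The required $\theta<0$ exists because $\tau/M=\gamma/((1+\gamma)\theta)$. It has a finite nonzero limit as $\varepsilon\to0$.

Finally, expand by $T$ and let $\varepsilon\to0$. The limit state has $h=(1,1)$ and $r=(1,0)$. Adding up the last column shows that the condition $\rho=\rho^0$ is exactly (3.8).

In this limit, $\theta_3$ affects only $\alpha_1$, and it does so affinely with slope $(1+\gamma)/\sigma'$. Likewise, $\theta_6$ affects only $\alpha_2$, with slope $1+\gamma$. Choose them so that $\alpha=(0,0)$. The claim follows.

**• Step 5. Return to the true steps.** Let $V$ be a small open coordinate ball around $z_0$, such that the claim and $r_1>0$ hold on $\overline V$. For each $z\in\overline V$, choose moves as in Step 4 which end in $V$, and freeze their parameters $\theta,\beta,T$. The resulting composition is defined near $z$ and maps a compact neighbourhood of $z$ into $V$. Finitely many of these neighbourhoods cover $\overline V$.

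Now fix $L$ large, and then take a sufficiently late member of the sequence. By the locally uniform convergence in Steps 2 and 3, we obtain finitely many compositions of true steps

$$\Theta_k=\Theta^{t_{k7}}_{n_{k7}}\circ\dots\circ\Theta^{t_{k1}}_{n_{k1}},\qquad t_{ki}>1,$$

and open sets $V_k$ with $V=\bigcup_kV_k$ and $\Theta_k(V_k)\subset V$. We choose $V_k$ inside the corresponding compact neighbourhood. Then the following holds for starting points in $V_k$:

- The coordinates $(a,h)$ of all intermediate states, and of their images under the respective $Z_n$, are bounded independently of the member.
- In the first step, $\ell$ is bounded away from zero.

**• Step 6. The set $U$.** Let $V_{ki}$ be the image of $V_k$ under the first $i-1$ steps of $\Theta_k$, and put

$$U'=\bigcup_{k,i}\ \bigcup_{0<t\le t_{ki}}\Theta^t_{n_{ki}}(V_{ki}).$$

This set is open and bounded, contains $V$, and satisfies 1).

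The equation $\det R=0$ reads $r_1r_2=\eta^2\rho_1\rho_2$. For late members, $V$ therefore contains a state $(F_0,DW(F_0)+R_0)$ with $R_0\ne0$ and $R_0n_0=0$ for some $n_0\ne0$. Let $V_0\subset V$ be a small neighbourhood of this state, and put

$$U=U'\cup\bigcup_{0<t\le1}\Theta^t_{n_0}(V_0).$$

We have $Z_{n_0}(F,DW(F)+R_0)=(F,DW(F))$ for every $F$. This gives 2). By continuity of $Z_{n_0}$, it also shows that 1) persists if $V_0$ is small enough.

It remains to prove flexibility. A point $\Theta^t_{n_{ki}}(\tilde z)$ with $\tilde z\in V_{ki}$ and $t<t_{ki}$ splits within $U$ into

$$\Theta^{\varepsilon'}_{n_{ki}}(\tilde z)\qquad\text{and}\qquad\Theta^{t_{ki}}_{n_{ki}}(\tilde z),$$

where $\varepsilon'\in(0,t)$ is arbitrary. The first atom lies within $O(\varepsilon')$ of $\mathcal G$. The second carries at most the fraction $t/t_{ki}$ of the mass, and it lies in $V_{k,i+1}$, or in $V$ if $i=7$. Points of $U\setminus U'$ are led to $V_0$ in the same way.

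We go on splitting the second atom, now with $t=1$. Each time, its mass is multiplied by at most $1/\min t_{ki}<1$. After sufficiently many splittings, $\int\operatorname{dist}(\cdot,\mathcal G)\,d\nu<\varepsilon$. We stop just after the first step of some $\Theta_k$. By Step 5, the $F$-components of the last two atoms are then a fixed distance apart. ∎

## 4. From laminates to solutions.

**Lemma 4.1. (Realization of laminates)** Let $\sum\nu_i\delta_{z_i}$ be a laminate with barycentre $z$ in an open set $U$. Let $Q$ be an open unit square and $\varepsilon>0$. Then there are $\varphi,\psi\in C^\infty_c(Q,\mathbb R^2)$ such that $z+(J\varphi,\operatorname{curl}\psi)$ takes its values in $U$ and, for each $i$, equals $z_i$ on an open set of measure greater than $(1-\varepsilon)\nu_i$.

**Proof.** This is the usual construction. For a single splitting $z=\nu z'+(1-\nu)z''$, write $z'-z''=(w\otimes n,\,w'\otimes n^\perp)$. Choose a smooth periodic function $H$ with $-\nu\le H'\le1-\nu$, where $H'$ equals $1-\nu$ and $-\nu$ on intervals of relative length nearly $\nu$ and $1-\nu$, respectively. Take

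$$(\varphi,\psi)=k^{-1}\vartheta(s)H(ks\cdot n)\,(w,w')$$

with a cutoff function $\vartheta$ and large $k$. The values of the field lie within $O(1/k)$ of $[z',z'']$. For each further splitting, repeat the construction on finitely many squares which nearly fill the open set where the field equals the atom in question. ∎

**Proposition 4.2. (Convex integration with a data term)** Let $U$ be flexible, and let $\omega_U$ be the diameter of its $F$-projection. Let $D$ be a disc, and let $\bar\chi\in C^1(\overline D)$ and $\bar A\in C^0(\overline D)$ satisfy $(J\bar\chi,\bar A)(s)\in U$ for all $s\in D$. Let $b$ and $b_\xi$ be continuous on $\overline D\times\mathbb R^2$. Assume that either $b\equiv0$, or

$$b_\xi(s,\xi)\ \text{is positive definite whenever}\ |\xi-\bar\chi(s)|\le\omega_U\operatorname{diam}D.\tag{4.1}$$

Then every uniform neighbourhood of $\bar\chi$ contains uncountably many Lipschitz maps $\chi$ with the following properties.

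1) $\chi=\bar\chi$ on $\partial D$, and $J\chi$ lies almost everywhere in the closed convex hull of the $F$-projection of $U$.

2) $\operatorname{osc}_BJ\chi>\delta_1/2$ for every disc $B\subset D$.

3) With $A=DW(J\chi)$,

$$\int_D\Big((A-\bar A)\cdot J\varphi+\big(b(s,\chi)-b(s,\bar\chi)\big)\cdot\varphi\Big)ds=0\qquad\forall\varphi\in C^1(\overline D,\mathbb R^2).\tag{4.2}$$

**Proof.** Let $X_0$ consist of the pairs $(\chi,A)\in C^1(\overline D)\times C^0(\overline D)$ which agree with $(\bar\chi,\bar A)$ outside a compact subset of $D$, satisfy (4.2), and have $(J\chi,A)\in U$ in $D$. Let $X$ be the closure of $X_0$ with respect to uniform convergence of $\chi$ and weak\* convergence of $A$. This is a compact metrizable space. Its elements satisfy 1) and (4.2).

**• Step 1. Approximation.** Fix $(\chi,A)\in X_0$, a disc $B\subset D$ and $\varepsilon>0$. We show that $(\chi,A)$ is a limit of elements $(\chi_k,A_k)\in X_0$ with

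$$\int_D\operatorname{dist}\big((J\chi_k,A_k),\mathcal G\big)\,ds\le C\varepsilon,\qquad\operatorname{osc}_BJ\chi_k>\delta_1/2,\tag{4.3}$$

where $C$ depends only on $U$ and $D$.

For each $s\in D$, apply Definition 3.1. and Lemma 4.1. to $(J\chi,A)(s)$. By continuity, the same perturbation keeps the values of $(J\chi,A)$ in $U$ on every sufficiently small square centred at $s$. By Vitali's theorem, finitely many disjoint squares of this kind, one of them in $B$, cover $D$ up to measure $\varepsilon$.

Repeat the perturbations periodically on these squares, with period tending to zero. This gives $\varphi_k\to0$ uniformly and divergence-free fields $B_k\rightharpoonup^*0$, all supported in a disc $D'\Subset D$. If the squares are small enough, the pairs $(\chi+\varphi_k,A+B_k)$ satisfy (4.3) with room to spare. On $\overline{D'}$, their states lie in a compact subset of $U$ which does not depend on $k$. If $b\equiv0$, we are done.

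Otherwise, choose $0\le\zeta\in C_c^\infty(D')$ with $\zeta\not\equiv0$. For $q\in\mathbb R^2$, put

$$\Gamma_k(q)=\int_{D'}\big(b(s,\chi+\varphi_k+\zeta q)-b(s,\chi)\big)\,ds .$$

The maps $\Gamma_k$ converge locally uniformly to a $C^1$-map $\Gamma$ with $\Gamma(0)=0$ and $D\Gamma(0)=\int\zeta\,b_\xi(s,\chi)\,ds$. This matrix is invertible by (4.1), since $|\chi-\bar\chi|\le\omega_U\operatorname{diam}D$. By Brouwer's degree, there are zeros $q_k\to0$ of $\Gamma_k$.

Put $\chi_k=\chi+\varphi_k+\zeta q_k$. The function $b(s,\chi_k)-b(s,\chi)$ is supported in $D'$, has mean zero and tends to zero uniformly. It therefore equals $\operatorname{div}C_k$ with $C_k\to0$ in $W^{1,4}_0(D')\subset C^0(\overline{D'})$. Extend $C_k$ by zero. For large $k$, the pair $(\chi_k,A+B_k+C_k)$ belongs to $X_0$ and satisfies (4.3).

**• Step 2. Category.** The map $(\chi,A)\mapsto(J\chi,A)$ from $X$ to $L^2(D)$ is the pointwise limit of its mollifications, which are continuous. By Baire's theorem, its points of continuity form a residual set. By Step 1, $(J\chi,A)\in\mathcal G$ almost everywhere at each such point.

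For a disc $B$, the condition $\operatorname{osc}_BJ\chi\le\delta_1/2$ is convex and closed in $L^2$, hence weakly closed. Its complement in $X$ is thus open, and it is dense by Step 1. Intersecting over countably many discs, we obtain a residual set on which 2) and 3) hold.

This set is disjoint from the dense set $X_0$, so $X$ has no isolated points. Every neighbourhood of $(\bar\chi,\bar A)$ therefore contains uncountably many of its elements. They have distinct first components, because $A=DW(J\chi)$. ∎

## 5. Proofs of the main theorems.

### a) Proof of Theorem 2.4.

We translate $\Omega$ so that $\overline\Omega\subset\{s_1>1\}$. From now on, $W$ is given by (2.1).

**• Step 1. A template for a nearly radial force.** *There are $\varepsilon_1,C_1>0$, depending only on $\Omega$, with the following property. Let $\bar\chi$ and $S$ be vector fields on $\overline\Omega$ which are $\varepsilon_1$-close to the identity in $C^2$, with $\bar\chi=\mathrm{id}$ on $\partial\Omega$. Then there are $I_1\in C^2_c(\mathbb R^2,[0,1])$ and $\varrho\in C^1(\overline\Omega)$ such that, on $\overline\Omega$,*

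$$S=\varrho\,\nabla I_1(\bar\chi),\qquad C_1^{-1}\le\varrho\le C_1,\qquad\tfrac12\le I_1\le\tfrac34,\qquad|\nabla I_1|\le C_1,\qquad D^2I_1>0.$$

Indeed, $\bar\chi$ is a diffeomorphism of $\overline\Omega$. The field $\tilde S=S\circ\bar\chi^{-1}$ has an extension to $\mathbb R^2$ which is $C^2$-close to the identity. For $\xi$ near $\overline\Omega$, follow the solution of

$$d\xi_1/d\xi_2=-\tilde S_2/\tilde S_1$$

through $\xi$ to the axis $\xi_2=0$. Let $\psi(\xi)$ be the square of the abscissa reached there.

For $\tilde S=\mathrm{id}$, these curves are circular arcs in $\{\xi_1>1/2\}$, and $\psi=|\xi|^2$. By differentiable dependence of solutions on the data, $\psi$ is $C^2$-close to $|\xi|^2$ on a fixed neighbourhood of $\overline\Omega$. Since $\psi$ is constant along the curves, $\nabla\psi$ is parallel to $\tilde S$. Take $I_1=\frac12+k_0\psi$ near $\overline\Omega$, with a small fixed $k_0>0$, and cut it off.

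**• Step 2. A smooth background.** By [Dacorogna/Moser 90], Theorem 2, every $C^\infty$-function with mean zero on a smoothly bounded domain is the divergence of a $C^\infty$-field vanishing on the boundary. Choose such a field $\mathbf q$ with $\operatorname{div}\mathbf q=|s|^2-\text{const}$.

Pick $s_0\in\Omega$ with $m_0=\frac12\operatorname{div}\mathbf q(s_0)>0$. After adding a compactly supported divergence-free field, we may assume that $J\mathbf q(s_0)=m_0E$.

Put $\chi_\varepsilon=\mathrm{id}+\varepsilon\mathbf q$. Since $p>4$, $DW$ is of class $C^3$, and

$$DW(J\chi_\varepsilon)=2c_2\varepsilon(\operatorname{div}\mathbf q)E+O(\varepsilon^2)\quad\text{in }C^3(\overline\Omega).$$

Hence $\operatorname{div}DW(J\chi_\varepsilon)=4c_2\varepsilon\,(s+O(\varepsilon))$ in $C^2$. We may assume that the ball $\{|v|\le\delta\}$ lies in $\operatorname{int}K$. Fix $\varepsilon>0$ so small that

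- $\chi_\varepsilon$ and $(4c_2\varepsilon)^{-1}\operatorname{div}DW(J\chi_\varepsilon)$ are $\varepsilon_1/2$-close to the identity in $C^2$,
- $|J\chi_\varepsilon-E|\le\delta/2$,
- $2\mu c_2\varepsilon C_1\le1/2$.

**• Step 3. Insertion of the defect.** The integrand $W$ has the form (3.1) with $\Phi(t)=c_1|t-1|^p$ and $\Psi(t)=c_1|t|^p$. Put $d=1+\varepsilon m_0$, $\lambda=\Phi''(d)$ and $c=2c_2d^2/\lambda$. Keep these numbers and $W$ fixed while $\eta\to0$. The first relation in (3.4) holds with

$$\kappa=\frac{d\,\Phi'''(d)}{2\Phi''(d)}=\frac{(p-2)d}{2(d-1)}>1.$$

The second holds because $\Psi'(d\eta t)=O(\eta^{p-1})$ and $p>4$. For small $\eta$, Proposition 3.2. provides $U,F_0,R_0$ and $N$.

With a fixed $\vartheta\in C_c^\infty(\Omega)$ equal to one near $s_0$, put

$$\bar\chi(s)=\chi_\varepsilon(s)+\vartheta(s)(F_0-dE)(s-s_0),\qquad\bar x=\mathrm{id}-\bar\chi .$$

Then $J\bar\chi(s_0)=F_0$, and $\bar\chi\to\chi_\varepsilon$ in $C^\infty$ as $\eta\to0$. Fix $\eta$ so small that two conditions hold. First, the closeness in Step 2 holds for $\bar\chi$ with $3\varepsilon_1/4$. Second, $|F-E|\le\delta$ for all values $F$ of $J\bar\chi$ and all $(F,A)\in U$.

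Choose a disc $D\Subset\Omega$ around $s_0$ so small that $J\bar\chi(\overline D)\subset N$ and

$$\omega_U\operatorname{diam}D<\min\Big\{2\mu c_2\varepsilon\,C_1^{-2},\ \operatorname{dist}\big(\bar\chi(\overline D),\partial\Omega\big)\Big\}.\tag{5.1}$$

Let $\zeta\in C^\infty(\mathbb R^2,[0,1])$ be positive in $D$ and zero elsewhere, and put

$$\bar A=DW(J\bar\chi)+\zeta R_0 .$$

Then $(J\bar\chi,\bar A)\in U$ in $D$. If $\zeta$ is small enough in $C^3$, Step 1 applies to $S=(4c_2\varepsilon)^{-1}\operatorname{div}\bar A$. It yields $I_1$ and $\varrho$. Define

$$I_0=I_1(\bar\chi)-2\mu c_2\varepsilon\varrho\ \in C^1(\overline\Omega,[0,1]).$$

With $b$ from (2.1), we get $\operatorname{div}\bar A=b(s,\bar\chi)$ in $\Omega$. Moreover,

$$b_\xi(s,\xi)=\tfrac2\mu\Big(\nabla I_1(\xi)\otimes\nabla I_1(\xi)+\big(I_1(\xi)-I_0(s)\big)D^2I_1(\xi)\Big).$$

By (5.1), we have $\xi\in\Omega$ and $I_1(\xi)>I_0(s)$ in the range considered in (4.1). So (4.1) holds.

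**• Step 4. Conclusion.** Extend the maps from Proposition 4.2. by $\bar\chi$ outside $D$, where $\bar A=DW(J\bar\chi)$. By (4.2), they solve (2.3) in $\Omega$. By Lemma 2.3., the functions $x=\mathrm{id}-\chi$ are extremals. They satisfy 1) and 2) with $\delta_0=\delta_1/2$, and they accumulate uniformly at $\bar x$.

On the other hand,

$$\operatorname{div}DW(J\bar\chi)-b(s,\bar\chi)=-R_0\nabla\zeta .$$

This does not vanish identically, because $R_0\neq0$ and $\zeta\not\equiv0$ has compact support. By Lemma 2.3., $\bar x$ is not an extremal. Consequently, no sequence of our extremals converges to $\bar x$ in $W^{1,1}$, for otherwise (2.3) would pass to the limit.

Finally, suppose that a sequence $x_k\to\bar x$ of these extremals had $\mathcal F(x_k)\le\mathcal F(\bar x)$. The data term converges, and the determinant term is weak\* lower semicontinuous. Therefore

$$\limsup_k\int_\Omega\|Jx_k\|^p\,ds\le\int_\Omega\|J\bar x\|^p\,ds .$$

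Uniform convexity of $L^p$ then gives strong convergence of the gradients, which we have just excluded. So 3) holds for all our extremals in some uniform neighbourhood of $\bar x$, and we keep only these. ∎

### b) Proof of Theorem 2.5.

Take a sequence of extremals. After passing to a subsequence, $\chi_k\to\chi$ uniformly and $F_k=J\chi_k\rightharpoonup^*F=J\chi$. The limit is feasible. Write

$$H_k=F_k-F,\qquad V_k=F_k-E,\qquad P_k=2c_2(\det F_k-1),\qquad\pi_k=P_k-P,$$

where $V$ and $P$ are defined from $F$ in the same way. Let $V^3$ denote the entrywise cube, so that $DW(F_k)=4c_1V_k^3+P_k\operatorname{cof}F_k$. Put

$$e_k=\int_\Omega(V_k^3-V^3)\cdot H_k\,ds .$$

We use the elementary inequalities $(a^3-b^3)(a-b)\ge\frac14(a-b)^4$ and $(\det H)^2\le\sum H_{ij}^4$. They give

$$4e_k\ge\int_\Omega\|H_k\|^4ds\ge\|\det H_k\|_{L^2}^2 .$$

Since the gradients are bounded, it suffices to prove that $e_k\to0$.

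**• Step 1. The basic inequality.** Testing (2.2) for $\chi_k$ with $\chi$ gives $\int DW(F_k)\cdot H_k\le o(1)$. We have

$$\operatorname{cof}F_k\cdot H_k=\det F_k-\det F+\det H_k ,$$

and both $\pi_k$ and $\det H_k$ tend to zero weak\*. Hence

$$4c_1e_k+\frac1{2c_2}\|\pi_k\|_{L^2}^2\le-\int_\Omega\pi_k\det H_k\,ds+o(1)\le2\|\pi_k\|_{L^2}\sqrt{e_k}+o(1).\tag{5.2}$$

By Young's inequality, $(4c_1-2c_2)e_k\le o(1)$. This proves 2).

**• Step 2. Small gradients.** In case 1), each $\chi_k$ solves (2.3). Since $\chi_k=\chi$ on $\partial\Omega$, the function $\pi_k$ has mean zero. Bogovskiĭ's operator gives $w_k\rightharpoonup0$ in $W^{1,2}_0$ with

$$\operatorname{div}w_k=\pi_k,\qquad\|Jw_k\|_{L^2}\le C_\Omega\|\pi_k\|_{L^2}.$$

Put $\delta=1/(8C_\Omega)$. We test (2.3) with $w_k$ and use $\operatorname{cof}F_k=E+\operatorname{cof}V_k$.

The integrals of $b(s,\chi_k)\cdot w_k$, of $V^3\cdot Jw_k$ and of $P\pi_k$ tend to zero. So does that of $P\operatorname{cof}V_k\cdot Jw_k$. Indeed, $\operatorname{cof}V_k\cdot Jw_k$ is bounded in $L^2$, and it tends to zero in distributions because $\operatorname{div}\operatorname{cof}V_k=0$ and $w_k\to0$ in $L^2$. There remains

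$$\|\pi_k\|_{L^2}^2\le C_\Omega\|\pi_k\|_{L^2}\Big(4c_1\|V_k^3-V^3\|_{L^2}+\delta\|\pi_k\|_{L^2}\Big)+o(1).$$

For $|a|,|b|\le\delta$, we have $(a^3-b^3)^2\le3\delta^2(a^3-b^3)(a-b)$. Thus $\|V_k^3-V^3\|_{L^2}\le\delta\sqrt{3e_k}$, and

$$\|\pi_k\|_{L^2}\le\sqrt3\,c_1\sqrt{e_k}+o(1).$$

Inserting this into (5.2), we obtain $4c_1e_k\le2\sqrt3\,c_1e_k+o(1)$. Hence $e_k\to0$. Equation (2.3) passes to the limit, so the limit is an extremal by Lemma 2.3. ∎

## 6. Application to two further integrands.

### a) Critical points without a data term.

**Corollary 6.1.** Let $D$ be a disc, and let $W$ be one of the following integrands:

1) $W(F)=F_{11}^2+F_{22}^2+\delta\,(F_{12}^2+F_{21}^2)+(\det F)^2$, with $\delta>0$ sufficiently small;

2) $W(F)=c_1\|F-E\|^4+c_2(\det F-1)^2$, with $c_2/c_1$ sufficiently large.

Then, for suitable affine boundary values, the system $\operatorname{div}DW(J\chi)=0$ has uncountably many weak solutions in $D$ which are bi-Lipschitz, orientation-preserving and nowhere $C^1$. The set of these solutions is not relatively compact in $W^{1,1}$.

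**Proof.** We verify (3.4) along an arbitrary sequence $\delta\to0$, respectively $c_2/c_1\to\infty$.

In case 1), take $d=1$, $\lambda=2$, $c=1$, $\kappa=0$ and $\eta=\delta^{1/3}$. The first relation is exact, and $\Psi'(\eta t)=2\eta^4t$.

In case 2), normalize $c_1=1$. Define $d\in(0,1)$ and $\lambda$ by $2c_2d^2=12(1-d)^2=\lambda$. Then $c=1$, $\lambda=\Phi''(d)$ and $d\to0$. Take $\eta=d$ and $\kappa=0$. The two remainders in (3.4) are $O(d\eta^4)$ and $O(d^2\eta^3)$.

Now apply Proposition 4.2. with $b\equiv0$, $\bar\chi(s)=F_0s$ and $\bar A=DW(F_0)+R_0$. The solutions satisfy $|J\chi-dE|\le d/2$, so they are bi-Lipschitz and preserve the orientation. By (4.2), the mean of $DW(J\chi)$ equals $\bar A\ne DW(F_0)$. Hence a sequence of solutions tending uniformly to $\bar\chi$ has no subsequence converging in $W^{1,1}$. ∎

The first integrand is a quartic polynomial and a strongly convex function of $(F,\det F)$. As for the second, the proof of Theorem 2.5., 2) works for any fixed boundary values. So at $p=4$, bounded sets in $W^{1,\infty}$ of critical points of the regularizer with given boundary values are relatively compact in $W^{1,1}$ if $c_2<2c_1$, and they need not be if $c_2/c_1$ is large.

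### b) Remarks.

**Remark 6.2.** The images in Theorem 2.4. are constructed for the purpose, and the template does not vanish on $\partial\Omega$. Nothing is claimed for generic images or about the regularity of global minimizers. Theorem 2.5. asserts compactness, not regularity or uniqueness.

**Remark 6.3.** The proof of Theorem 2.4. uses the entrywise norm in (1.1). At a dilatation, this norm resists further stretching to second order, but resists shear only to order $p$. The argument does not apply to the $p$th power of the Euclidean norm.

## References.

[Bogovskiĭ 79] Bogovskiĭ, M. E.: *Solution of the first boundary value problem for the equation of continuity of an incompressible medium.* Soviet Math. Dokl. 20 (1979), 1094–1098.

[Dacorogna/Moser 90] Dacorogna, B.; Moser, J.: *On a partial differential equation involving the Jacobian determinant.* Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990), 1–26.

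[De Lellis/Székelyhidi 09] De Lellis, C.; Székelyhidi, L., Jr.: *The Euler equations as a differential inclusion.* Ann. of Math. 170 (2009), 1417–1436.

[Guerra/Tione 24] Guerra, A.; Tione, R.: *Regularity and compactness for critical points of degenerate polyconvex energies.* arXiv:2401.16315.

[Guerra/Tione 26] Guerra, A.; Tione, R.: *Stationary points of conformally invariant polyconvex energies.* arXiv:2606.10586.

[Guo/Kim/Yan 26] Guo, B.; Kim, S.; Yan, B.: *Irregular diffusions and loss of regularity in polyconvex gradient flows.* arXiv:2601.01035.

[Kirchheim 03] Kirchheim, B.: *Rigidity and Geometry of Microstructures.* Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig 2003.

[Liao/Yan 26] Liao, M.; Yan, B.: *Divergence-form equations admitting nowhere $C^1$ Lipschitz weak solutions.* arXiv:2602.17012.

[Mazowiecka/Schikorra 24] Mazowiecka, K.; Schikorra, A.: *A short note on nowhere smooth critical points of polyconvex functionals in arbitrary dimension.* arXiv:2405.17084.

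[Müller/Šverák 03] Müller, S.; Šverák, V.: *Convex integration for Lipschitz mappings and counterexamples to regularity.* Ann. of Math. 157 (2003), 715–742.

[Székelyhidi 04] Székelyhidi, L., Jr.: *The regularity of critical points of polyconvex functionals.* Arch. Ration. Mech. Anal. 172 (2004), 133–152.

[Tione 22] Tione, R.: *Critical points of degenerate polyconvex energies.* arXiv:2203.12284.

[Wagner 13] Wagner, M.: *Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands.* Preprint, Universität Leipzig, 2013.
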